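\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Fb{{\overline{F}}}
\def\cF{{\mathcal F}}
\def\MI{{\mathsf I}}
\def\Ent{{\mathsf H}}
\DeclareMathOperator{\spn}{span}

\title{A logarithmic integral determines the redundancy that blind linear coding needs for load-independent completion times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a dispatcher receives no information from its servers, how much redundancy must it add to guarantee a completion time tail that does not deteriorate as the load $\lambda$ approaches one? In the many-server limit, replication and Maximum Distance Separable (MDS) coding with random assignment and first-come-first-served queues need at least of order $L=\log(1/(1-\lambda))$ tasks per job.

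We answer the question for a large number of identical exponential servers, allowing every linear code, within or across batches, and every non-anticipating preemptive service discipline. Let $g$ be non-decreasing, unbounded and of at most linear growth. The tail $e^{-g(t)}$ can be guaranteed at all loads, beyond a fixed time and with a bounded average number of tasks per job, if and only if $\int_1^\infty g(t)t^{-2}dt<\infty$. In that case $1+\delta$ tasks per job suffice, for any $\delta>0$. Otherwise we find the least number of tasks per job to first order as $\lambda\to1$. For the tail $e^{-\gamma t}$ it is $(\gamma+o(1))\log L/\log\log L$. The lower bounds hold for every number of servers. They are attained, once the number of servers is large enough for the given load, by MDS codes of unequal rates that merge batches and are served with priorities.
\end{abstract}

\section{Introduction}

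Redundancy lets a dispatcher balance load without looking at any queue. Under replication-$d$ \cite{Gardner17}, each job is copied to $d$ random first-come-first-served (FCFS) servers and leaves when one copy is served. Duffy and Shneer \cite{DS} proposed encoding a batch of $n$ jobs into $n+m$ tasks, any $n$ of which complete the batch. For exponential service times and a number of servers tending to infinity, they showed that the batch completion time $C$ satisfies
\begin{equation}\label{eq:DS}
\P(C>t)\le K e^{-(m+1)t}
\end{equation}
for some finite $K$. The asymptotic independence of queues that is assumed in both papers was later proved by Shneer and Stolyar \cite{SS}.

By taking $n$ large, one gets any exponent in \eqref{eq:DS} with an overhead of $r=(n+m)/n$ tasks per job that is as close to one as desired. The constant $K$, however, depends on the load $\lambda$. The differential equation in \cite{DS} for the distribution function $F$ of the virtual response time can be written as
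\[
F'=1-F-\lambda r\int_0^{1-F}\P(\mathrm{Bin}(n+m-1,v)\ge m)\,dv,\qquad F(0)=0.
\]
The integrand is at most one and its integral over $[0,1]$ is $1/r$, so $F'\le 1-\lambda+rF$. Markov's inequality then gives
\begin{equation}\label{eq:fcfs}
\P(C\le t)\le rF(t)\le(1-\lambda)e^{rt}.
\end{equation}
Thus merely keeping the median bounded requires an overhead of order at least
\[
L=\log\frac1{1-\lambda}.
\]
This agrees with the result of Hellemans and Van Houdt \cite{HVH} that the mean response time of replication-$d$ is asymptotic to $L/(d-1)$. Delay that is bounded uniformly in $\lambda$ is known to be possible if idle servers can send messages to the dispatcher \cite{GTZ}.

Here we determine which load-independent tails are possible with no such feedback, and at what overhead, when the linear code, the assignment of tasks and the service discipline can all be chosen freely. The answer can be guessed as follows. A server that holds $Q$ tasks, and receives new ones at rate $r$, runs out of work with probability about $r^{-Q}$. Suppose that only a fraction $\Fb(t)$ of jobs take longer than $t$. Then, for all but a fraction of about $\Fb(t)+1-\lambda$ of the time, servers must be working on tasks whose lifetime is at most $t$. The number $Q(t)$ of such tasks at a server must therefore satisfy $r^{-Q(t)}\lesssim\Fb(t)+1-\lambda$. By Little's law, keeping one task of lifetime $t$ in stock costs $1/t$ dispatches per unit time, so $r\gtrsim\int dQ(t)/t=\int Q(t)t^{-2}dt$. This suggests that
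\begin{equation}\label{eq:heuristic}
\int_1^\infty\log\left(\frac1{\max(\Fb(t),1-\lambda)}\right)\frac{dt}{t^2}\ \lesssim\ r\log r.
\end{equation}
We prove \eqref{eq:heuristic} and show that it is sharp, including its leading constant. With bounded overhead, the constant in an exponential bound such as \eqref{eq:DS} must consequently grow at least as a power of $1/(1-\lambda)$, whatever linear code is used. On the other hand, in a large enough system the tail $\exp(-t/\log^2t)$ can be had at every load with almost no overhead, and the tail $e^{-\gamma t}$ with overhead about $\gamma\log L/\log\log L$. The latter is exponentially smaller than the requirement imposed by \eqref{eq:fcfs}.

Our construction gives a few jobs very high redundancy and low priority, so that they fill the rare moments at which a server would be idle. Serving the least redundant jobs first was proposed and analysed for nested replication systems in \cite{GHHR,GHR,ARV}, and replicas that are discarded on a timer, without feedback, appear in \cite{JBBP}. The use of several MDS rates side by side goes back to priority encoding transmission \cite{PET}. Our overhead is a harmonic sum for the same reason that the bandwidth of harmonic broadcasting is \cite{JT,ES}.

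The closest lower bound that we know of is that of Zubeldia \cite{Z}. It concerns mean delay in a model with server slowdowns and full state information, where each batch is coded separately. The main obstacle to proving \eqref{eq:heuristic} for general codes is that one task can mix jobs that finish quickly with jobs that do not, and which jobs these are depends on the service times. We overcome it by giving the useful tasks a short description, in the manner of sample compression \cite{LW}, and applying a mutual information argument of the kind used in \cite{XR,BZV}. We are not aware of an earlier characterisation of the load-independent tails of a redundancy system.

Section \ref{sec:model} defines the class of policies. Section \ref{sec:results} states the lower bound and the matching construction, discusses them, and gives the proofs. No asymptotic independence assumption is used there.

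\section{A more general model}\label{sec:model}

As in \cite{DS}, there are $k$ servers, batches of $n$ jobs arrive as a Poisson process of rate $\lambda k/n$ with $0<\lambda<1$, and service times are independent and exponential with rate one. We represent service by $k$ independent Poisson clocks of rate one. The system is empty at time $0$.

The jobs $J_1,J_2,\ldots$ are regarded as basis vectors over a field. A {\bf task} consists of a dispatch time $a_x$, a server, and a linear combination $x$ of jobs that have arrived by time $a_x$. We write $x$ for the task as well. The {\bf plan} consists of the arrival times, all the tasks, and any auxiliary randomness. A {\bf blind policy} is one that obeys two rules.
\begin{enumerate}
\item The plan is independent of the clocks.
\item When its clock rings, a server completes at most one of the tasks that have been sent to it. The choice can depend on the whole plan and on all the clocks up to that time.
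\end{enumerate}
The second rule allows preemption, idling, central scheduling and any rule for removing redundant tasks. Replication-$d$ and the MDS strategy of \cite{DS} are blind policies. As in \cite{DS}, encoding and decoding take no time.

Let $V_u$ be the span of the tasks completed by time $u$, with $V_u=\{0\}$ for $u\le0$. The completion time $T_j$ of job $j$ is the time from its arrival until $J_j\in V_u$. The {\bf tail} and the {\bf overhead} of a policy are, respectively,
\[
\Fb(t)=\limsup_{\tau\to\infty}\frac{\E\,\#\{j\text{ arrived by }\tau:T_j>t\}}{\lambda k\tau}
\qquad\text{and}\qquad
\limsup_{\tau\to\infty}\frac{\E\,\#\{x:a_x\le\tau\}}{\lambda k\tau}.
\]
Our lower bounds hold over every field. For the construction, the field is the reals or a finite field with at least $k$ elements, so that Reed--Solomon codes of length up to $k$ exist. Logarithms are natural.

\section{Redundancy vs load-independent tails}\label{sec:results}

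The first result is the rigorous form of \eqref{eq:heuristic}.

\begin{theorem}\label{thm:lower}
For any $k$, $n$ and $\lambda$, consider a blind policy with overhead at most $r$, where $r\ge1$. Put
\[
G(t)=\log\frac1{\max(\Fb(t),1-\lambda)},\qquad I=\int_1^\infty\frac{G(t)}{t^2}\,dt.
\]
Then, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:lower}
I-\log(1+I)\le\bigl((1+\eta)^3r+7\bigr)\log\frac{41r}{\eta}.
\end{equation}
In particular, $I$ is bounded by a function of $r$ alone that is $(1+o(1))\,r\log r$ as $r\to\infty$.
\end{theorem}

For the second result, let $g:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded, with $g(t)=O(t)$ as $t\to\infty$. Faster decay than this is impossible in a finite system, because with probability $e^{-kt}$ no clock rings for time $t$. Given $t_0>0$, let $R_k(\lambda)$ be the infimum of the overheads of the blind policies on $k$ servers that satisfy
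\begin{equation}\label{eq:target}
\Fb(t)\le e^{-g(t)}\qquad\text{for all }t\ge t_0.
\end{equation}
With $n$ fixed, let $R(\lambda)=\limsup_{k\to\infty}R_k(\lambda)$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $\int_1^\infty g(t)t^{-2}dt<\infty$, then for every $\delta>0$ there is a $t_0$, depending only on $g$ and $\delta$, such that $R(\lambda)\le1+\delta$ for all $\lambda\in(0,1)$.
\item[(ii)] If $\int_1^\infty g(t)t^{-2}dt=\infty$, then for every $t_0>0$, as $\lambda\to1$,
\[
R(\lambda)\sim\inf_kR_k(\lambda)\sim\frac{I_\lambda}{\log I_\lambda}\to\infty,
\qquad\text{where}\quad
I_\lambda=\int_1^\infty\frac{\min(g(t),L)}{t^2}\,dt.
\]
\end{enumerate}
\end{theorem}

Table \ref{tab} gives examples. Taking $g(t)=\sqrt t$ in part (i) shows that, in a large enough system, overhead $1+\delta$ keeps the mean completion time $\int_0^\infty\Fb(t)dt$ below a constant that depends only on $\delta$. The fraction of batches that take longer than $t$ lies between $\Fb(t)$ and $n\Fb(t)$. Applying Theorem \ref{thm:main} to $g$ and to $g+\log n$ therefore shows that it also holds for batch completion times.

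\begin{table}[h]
\centering
\begin{tabular}{l|l}
Load-independent tail & Least overhead as $\lambda\to1$\\ \hline
$\exp(-t/\log^2t)$ & at most $1+\delta$, for $t_0$ large enough\\
$\exp(-t/\log t)$ & $(1+o(1))\log\log L/\log\log\log L$\\
$\exp(-\gamma t)$ & $(\gamma+o(1))\log L/\log\log L$
\end{tabular}
\caption{Instances of Theorem \ref{thm:main}. By \eqref{eq:fcfs}, the strategy of \cite{DS} needs overhead of order at least $L=\log(1/(1-\lambda))$ in every row.}
\label{tab}
\end{table}

Theorem \ref{thm:lower} also limits the constant in \eqref{eq:DS}. If $\Fb(t)\le Ke^{-\gamma t}$ for all $t$, with $K\ge e^\gamma$, then $G(t)\ge\min((\gamma t-\log K)^+,L)$, and integration gives $I\ge\gamma\log(1+L/\log K)$. Hence
\[
K\ge(1-\lambda)^{-c}
\]
for some $c>0$ that depends only on $r$ and $\gamma$. As $0\le G\le L$, inequality \eqref{eq:lower} passes to pointwise limits of tails as $k\to\infty$, so the same is true in the mean-field regime.

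The policy behind Theorem \ref{thm:main} differs from that of \cite{DS} in several ways. It holds jobs briefly in order to code across batches, it assigns tasks by a timetable, and it uses preemptive priorities. The number of servers that it needs grows as $\lambda\to1$. We do not know whether replication alone can attain the same overhead, or whether non-linear codes can improve on it.

\bigskip
{\bf Proof of Theorem \ref{thm:lower}.}
Define the lifetime of a task by $\ell_x=\inf\{v\ge0:x\in V_{a_x+v}\}\in[0,\infty]$, and let
\[
\nu_\tau(\cdot)=\frac1{k\tau}\,\E\,\#\{x:a_x\le\tau,\ \ell_x\in\cdot\,\}.
\]
Choose a sequence $\tau\to\infty$ along which $\nu_\tau$ converges weakly on the compact space $[0,\infty]$ to a measure $\nu$. Its mass is at most $\lambda r\le r$. All $o(1)$ terms in this proof refer to that sequence. The function $Q(t)=\int_{[0,t]}\ell\,\nu(d\ell)$ satisfies
\begin{equation}\label{eq:Q}
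Q(t)\le rt,\qquad\int_0^\infty\frac{Q(t)}{t^2}\,dt=\nu((0,\infty))\le r.
\end{equation}
Fix $t\ge1$ and set
\[
p=e^{-G(t)},\qquad Q_*=Q((1+\eta)t),\qquad s=\frac{\eta(Q_*+1)}{3r},\qquad y=(1+\eta)^2(Q_*+1).
\]
By \eqref{eq:Q}, $s\le\eta t$. We shall bound $Q_*$ from below by looking at time intervals of length $s$.

\medskip
\emph{Step 1: most rings complete recent tasks.}
Call job $j$ slow if $T_j>t$. Let $S_\tau$ be the number of slow jobs that arrive by time $\tau$, so that $\E S_\tau\le(p+o(1))k\tau$. Let $\pi$ be the random linear map that fixes every slow job and sends every other job to zero. By the definition of a slow job,
\begin{equation}\label{eq:fast}
z-\pi z\in V_{a+t}\quad\text{whenever $z$ is a combination of jobs that arrived by time $a$.}
\end{equation}
Call a ring at time $v$ good if it completes a task $x\notin V_{v-}$ with $a_x\ge v-t$, and bad otherwise.

The number of rings by time $\tau$ that increase $\dim V$ is $\dim V_\tau$. This is at least the number of arrivals by time $\tau-t$, less $S_\tau$. If such a ring, at time $v$, completes a task with $a_x<v-t$, then $\pi x\in V_v\setminus V_{v-}$ by \eqref{eq:fast}. The ring then increases the dimension of the intersection of $V$ with the span of the slow jobs, which can happen at most $S_\tau$ times by time $\tau$. The expected number of bad rings by time $\tau$ is therefore at most
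\begin{equation}\label{eq:bad}
k\tau-\lambda k(\tau-t)+2\,\E S_\tau\le(3p+o(1))k\tau.
\end{equation}

\medskip
\emph{Step 2: candidates.}
Fix $u\ge0$. List the tasks dispatched in $(u-t,u+s]$ in order of dispatch, with ties broken by the plan, and write $\preceq$ for this order. Build a set $B$ by going through the list and adding $x$ whenever $x$ is completed by time $u+s$ and
\[
\pi x\notin\pi V_{u-t}+\spn\{\pi x':x'\in B,\ x'\prec x\}.
\]
The vectors $\pi x$, $x\in B$, lie in $\pi V_{u+s}$ and are independent modulo $\pi V_{u-t}$, so
\begin{equation}\label{eq:B}
|B|\le\dim\pi V_{u+s}-\dim\pi V_{u-t}.
\end{equation}
Call a listed task $x$, whether or not it is completed, a candidate if
\[
x\notin V_u\qquad\text{and}\qquad\pi x\in\pi V_{u-t}+\spn\{\pi x':x'\in B,\ x'\preceq x\}.
\]
Let $M_i$ be the number of candidates at server $i$, and let $N_i$ be the number of rings of its clock in $(u,u+s]$.

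Every good ring in $(u,u+s]$ completes a candidate, and different good rings complete different candidates. So if $N_i>M_i$, server $i$ has a bad ring in that interval. Write $\langle\cdot\rangle$ for the average over $u\in[0,\tau-s]$ and $i\in\{1,\ldots,k\}$. By \eqref{eq:bad},
\begin{equation}\label{eq:A}
\langle\P(N_i>M_i)\rangle\le3ps+o(1).
\end{equation}

\medskip
\emph{Step 3: there are few candidates.}
A candidate can be written as $x=z_1+z_2+z_3$, where $z_1\in V_{u-t}$, $z_2$ is a combination of tasks $x'\preceq x$ in $B$, and $\pi z_3=0$. The vectors $x$, $z_1$ and $z_2$ involve only jobs that arrived by time $a_x$. Hence so does $z_3$, and $z_3\in V_{a_x+t}$ by \eqref{eq:fast}. Also $z_1,z_2\in V_{u+s}$, and $u+s<a_x+t+s$. It follows that $\ell_x\le t+s\le(1+\eta)t$.

Since $a_x\le u+s$ and $x\notin V_u$, we also have $a_x-s\le u\le a_x+\ell_x$. The set of $u$ for which a given task is a candidate thus has measure at most $s+\ell_x\mathbf 1\{\ell_x\le(1+\eta)t\}$. This is a bounded upper semicontinuous function of $\ell_x$, so weak convergence gives
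\begin{equation}\label{eq:M}
\langle\E M_i\rangle\le rs+Q_*+o(1)\le\frac y{1+\eta}+o(1).
\end{equation}

\medskip
\emph{Step 4: the candidates reveal little about any one clock.}
Let $\cF_u$ be generated by the plan and the clocks up to time $u$. The $N_i$ are independent Poisson variables of mean $s$, and they are independent of $\cF_u$. Let $Z$ be the set of slow jobs that arrive in $(u-t,u+s]$, and let $X$ be the disjoint union of $Z$ and $B$. Whether a job that arrived by time $u-t$ is slow is determined by $\cF_u$. Therefore $\cF_u$ and $X$ together determine every $M_i$. With $\MI$ denoting mutual information and $\Ent$ entropy, independence gives
\[
\sum_{i=1}^k\MI(N_i;M_i)\le\sum_{i=1}^k\MI(N_i;X\mid\cF_u)\le\MI(N_1,\ldots,N_k;X\mid\cF_u)\le\Ent(X\mid\cF_u).
\]
Now $X$ is a subset of the $\cF_u$-measurable set $W$ of all jobs that arrive, and all tasks that are dispatched, in $(u-t,u+s]$. Gibbs' inequality, applied with the distribution $p^{|X|}(1+p)^{-|W|}$ on subsets of $W$, yields
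\[
\Ent(X\mid\cF_u)\le\E|X|\log(1/p)+p\,\E|W|.
\]
The integral of $|Z|$ over $u\in[0,\tau-s]$ is at most $(t+s)S_\tau$. The same holds for $|B|$ by \eqref{eq:B}, because $\dim\pi V_v$ is non-decreasing in $v$ and $\dim\pi V_\tau\le S_\tau$. The integral of $\E|W|$ is at most $(t+s)(1+r+o(1))k\tau$. As $s\le t$, we obtain
\begin{equation}\label{eq:info}
\langle\MI(N_i;M_i)\rangle\le2tp\,\bigl(2G(t)+1+r\bigr)+o(1).
\end{equation}

\medskip
\emph{Step 5: conclusion.}
Let $N'$ be Poisson with mean $s$ and independent of everything else. For bounded $f$, the Donsker--Varadhan inequality states that $\E f(N_i,M_i)-\log\E e^{f(N',M_i)}\le\MI(N_i;M_i)$. Taking $f(a,b)=-\mathbf 1\{a>b\}$ and using $-\log(1-v)\ge v$, we get
\[
(1-e^{-1})\,\P(N'>M_i)\le\P(N_i>M_i)+\MI(N_i;M_i).
\]
We have $\P(N'>M_i)\ge\P(N'>y)\P(M_i\le y)$, while \eqref{eq:M} and Markov's inequality give $\langle\P(M_i\le y)\rangle\ge\eta/2-o(1)$. Averaging, using \eqref{eq:A} and \eqref{eq:info}, and letting $\tau\to\infty$, we find that
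\begin{equation}\label{eq:key}
\frac\eta4\,\P(N'>y)\le tp\,\bigl(5+2r+4G(t)\bigr)\le7rtp\,(1+G(t)).
\end{equation}
Since $s\le y+1\le5(Q_*+1)=15rs/\eta$ and $15e<41$,
\[
\P(N'>y)\ge\P(N'=\lfloor y\rfloor+1)\ge e^{-s}\left(\frac s{y+1}\right)^{y+1}\ge\left(\frac\eta{41r}\right)^{y+1}.
\]
Insert this into \eqref{eq:key} and take logarithms. The result is
\[
G(t)-\log(1+G(t))-\log t\le(y+2)\log\frac{41r}\eta\le\bigl((1+\eta)^2Q((1+\eta)t)+6\bigr)\log\frac{41r}\eta
\]
for every $t\ge1$. Integrate against the probability measure $t^{-2}dt$ on $[1,\infty)$. The integral of $\log t$ is $1$, that of $\log(1+G(t))$ is at most $\log(1+I)$ by Jensen's inequality, and that of $Q((1+\eta)t)$ is at most $(1+\eta)r$ by \eqref{eq:Q}. This proves \eqref{eq:lower}. The last assertion follows on taking $\eta=1/\log(er)$. \qed

\bigskip
{\bf Proof of Theorem \ref{thm:main}.}
The main work is to show that, for all $t_0>0$, $\theta>0$, $\eta\in(0,1/2]$ and $L'\ge L$,
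\begin{equation}\label{eq:upper}
R(\lambda)\le\frac1{1-e^{-L'-2}}\left(\frac{e^\theta-1}\theta+\frac1{(1-\eta)\theta}\int_{t_0}^\infty\frac{\min(g(t),L')}{t^2}\,dt+\frac{11(1+1/\theta)}{\eta t_0}\right).
\end{equation}
We first design a timetable that keeps a single server busy, and then use MDS codes to turn it into a policy.

\medskip
\emph{Step 1: the timetable.}
Divide time into slots of length $\sigma=\eta t_0/2$. Let $h=\lceil(L'+7)/\theta\rceil$, and for $1\le i\le h$ put
\[
s_i=\inf\{t\ge t_0:g(t)+7>\theta(i-1)\}.
\]
Let $w_i$ be the largest multiple of $\sigma$ not exceeding $s_i-\sigma$. Then $\sigma\le w_1\le\cdots\le w_h$ and $w_i\ge(1-\eta)s_i$. Choose a period $P\ge w_h$ such that $P/\sigma$ is a power of two. A dyadic interval of level $j$ is a subinterval of $(0,P]$ of the form $((a-1)2^j\sigma,a2^j\sigma]$ with $a$ an integer.

The timetable is a finite set $\Omega$ of entries. Each entry $\omega$ has a window in $(0,P]$, and a width $w(\omega)$ that is at least the length of the window. There are two kinds.
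\begin{itemize}
\item \emph{Dyadic entries.} For each $j\ge0$ with $2^j\sigma\le w_h$, every dyadic interval of level $j$ is the window of $b_j$ entries of width $2^j\sigma$. Here $b_0=\lceil\sigma(e^\theta-1)/\theta\rceil$, and $b_j=\lceil2/\theta\rceil$ for $j\ge1$.
\item \emph{Lane entries.} For each $i\le h$, cut $(0,P]$ into consecutive intervals of length $w_i$, the last of which may be shorter. Each is the window of one entry of width $w_i$.
\end{itemize}
Rank the entries by increasing width, with dyadic entries first at equal width and other ties broken in a fixed way. A ring serves the first unserved entry whose window contains it. If there is no such entry, the ring is spare.

If $s_i<t$, then $\theta(i-1)<\min(g(t),L')+7$. Hence
\[
\sum_{i=1}^h\frac1{s_i}=\int_{t_0}^\infty\frac{\#\{i:s_i<t\}}{t^2}\,dt\le\frac1\theta\int_{t_0}^\infty\frac{\min(g(t),L')}{t^2}\,dt+\frac{1+7/\theta}{t_0}.
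\]
Writing $\Gamma$ for the expression in large brackets in \eqref{eq:upper}, we conclude that
\begin{equation}\label{eq:size}
\frac{|\Omega|}P\le\frac{b_0+b_1}\sigma+\sum_{i=1}^h\frac1{w_i}+\frac hP\le\Gamma+\frac hP.
\end{equation}

\medskip
\emph{Step 2: few rings get past the narrow entries.}
Let $p_\omega>0$ be the probability that entry $\omega$ is served, and let $h(t)=\#\{i:w_i\le t\}$. We claim that, for every $t$,
\begin{equation}\label{eq:waste}
\sum_{\omega:\,w(\omega)>t}p_\omega\ \le\ P-\sum_{\omega:\,w(\omega)\le t}p_\omega\ \le\ Pe^{5-\theta h(t)}.
\end{equation}
The middle expression is the expected number of rings that are not used by an entry of width at most $t$, which gives the first inequality.

For a slot $D$ that contains $N(D)$ rings, put $Y(D)=(N(D)-b_0)^+$. For a dyadic interval of level $j\ge1$ and length at most $w_h$, with halves $D'$ and $D''$, put
\[
Y(D)=(Y(D')+Y(D'')-b_j)^+.
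\]
This is a recursion of the type studied in \cite{DR}. Say that a ring passes level $j$ if it is used neither by a dyadic entry of level $j$ nor by an entry ranked before those. A ring that reaches the dyadic entries of level $j\ge1$ has passed level $j-1$, and the first $b_j$ rings to reach them in a window are used. By induction, at most $Y(D)$ of the rings in an interval $D$ of level $j$ pass level $j$.

Let $f_j=\E e^{\theta Y(D)}-1$ for $D$ of level $j$. For $v\ge0$ we have $e^{\theta(v-b)^+}-1\le e^{-\theta b}(e^{\theta v}-1)$. Therefore
\[
f_0\le e^{-\theta b_0+\sigma(e^\theta-1)}\le1,\qquad f_j\le e^{-2}(2f_{j-1}+f_{j-1}^2),
\]
and so $f_j\le2^{-j}$.

Fix $u\in(0,P]$ and let $D_0$ be its slot. The number of slots before $D_0$ can be written as $d_0+2d_1+\cdots+2^qd_q$ with every $d_j\in\{1,2\}$, the sum being empty if there are none. Cut these slots, from left to right, into $d_q$ dyadic intervals of level $q$, then $d_{q-1}$ of level $q-1$, and so on. Call these intervals and $D_0$ the pieces. A piece of level $j$ other than $D_0$ is separated from $D_0$ by at least $2^j-1$ slots. Windows are unions of slots, so a lane entry whose window contains $u$ and meets a piece of level $j$ has width at least $2^j\sigma$. A ring in that piece can therefore serve that entry only if $2^j\sigma\le w_h$ and the ring passes level $j$.

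Suppose that all $h(t)$ lane entries of width at most $t$ whose windows contain $u$ are served before time $u$. Then $\sum_DY(D)\ge h(t)$, where the sum is over the pieces of length at most $w_h$. The summands are independent, so this event has probability at most
\[
e^{-\theta h(t)}(1+f_0)\prod_j(1+f_j)^2\le e^{5-\theta h(t)}.
\]
Outside this event, a ring at time $u$ would be used by an entry of width at most $t$. The clock is Poisson with rate one, so integrating over $u$ proves \eqref{eq:waste}.

\medskip
\emph{Step 3: the policy.}
Let $\mu=P^{-1}\sum_\omega p_\omega$. Taking $t=w_h$ in \eqref{eq:waste} gives $\mu\ge1-e^{-L'-2}>\lambda$. Choose $\xi\in(0,1/10]$ with $(1+3\xi)\lambda<\mu$. Everything so far is independent of $k$, which from now on is large. Set
\[
\kappa=\left\lceil\frac{(1+3\xi)\lambda k\sigma}{\mu P}\right\rceil,\qquad n_\omega=\lfloor(1-\xi)p_\omega\kappa\rfloor,\qquad n_*=\sum_\omega n_\omega.
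\]
For large $k$,
\begin{equation}\label{eq:nstar}
\kappa P/\sigma\le k\qquad\text{and}\qquad(1+\xi)\lambda k\sigma\le n_*\le\kappa P\le2\lambda k\sigma.
\end{equation}
Form $P/\sigma$ disjoint groups of $\kappa$ servers. For $0\le i<P/\sigma$, every server in group $i$ runs the timetable in consecutive periods starting from time $-i\sigma$, using simulated rings before time $0$. Entries whose windows open at or before time $0$ carry no task. At each of the epochs $\sigma,2\sigma,\ldots$, the window of each entry $\omega$ opens in exactly one group.

Arriving jobs wait at the dispatcher in a FCFS buffer. At each epoch, the dispatcher removes $n_*$ jobs, padding with zeros if fewer are present, and splits them into blocks of sizes $n_\omega$, $\omega\in\Omega$. It encodes block $\omega$ into $\kappa$ tasks with an MDS code, and sends one task to each server of the group in which the window of $\omega$ is opening. A block is finished when $n_\omega$ of its tasks are completed, at which point all of its jobs are complete.

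Servers follow the timetable whether or not a block is already finished. A block is late if it is unfinished when its window closes. The remaining tasks of a late block are kept until it is finished. They are served at spare rings only, in the order in which the blocks became late, with ties broken by rank. All other tasks are discarded when their windows close.

This policy is blind. Its overhead is $|\Omega|\kappa/(\lambda k\sigma)$, whose limit as $k\to\infty$ is, by \eqref{eq:size}, at most
\begin{equation}\label{eq:overhead}
\frac{(1+3\xi)(\Gamma+h/P)}{1-e^{-L'-2}}.
\end{equation}

\medskip
\emph{Step 4: extra delays are negligible.}
A job placed in block $\omega$ has completion time at most $\sigma+w(\omega)+\Delta_1+\Delta_2$. Here $\Delta_1$ is $\sigma$ times the number of epochs at which the job is left in the buffer, and $\Delta_2$ is the time by which its block overruns its window. We claim that there are $\alpha_k\to\infty$ such that, for all $z\ge0$,
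\begin{equation}\label{eq:extra}
\text{the long-run fraction of jobs with $\Delta_1+\Delta_2>z$ is at most $e^{-\alpha_k(1+z)}$.}
\end{equation}
Fractions are understood as in the definition of $\Fb$. It is enough to prove such a bound for $\Delta_1$ and $\Delta_2$ separately.

For $\Delta_1$, fix a slot and let $A_v$ be the number of jobs that arrive in the $v$ slots ending with it. By Lindley's recursion, the number left in the buffer at the end of this slot is $U=\max_{v\ge0}(A_v-vn_*)$. For $q\ge1$, at most $(U-(q-1)n_*)^+$ of the slot's jobs are left behind at $q$ or more epochs. Choose $\zeta>0$ with $(e^{\zeta n}-1)/n\le\zeta(1+\xi/2)$. Using $x^+\le e^{\zeta x}/\zeta$ and \eqref{eq:nstar}, the expected number of these jobs is at most
\[
\sum_{v\ge1}\E\bigl(A_v-(v+q-1)n_*\bigr)^+\le\frac1\zeta\sum_{v\ge1}e^{-\zeta\xi\lambda k\sigma(v+q-1)/2}.
\]
For large $k$, this is at most $e^{-\zeta\xi\lambda k\sigma q/4}$ for all $q\ge1$, which is a bound of the required form.

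For $\Delta_2$, fix a group, and let $\beta>0$ be the probability that a server has a spare ring in a period. Call a period successful if both of the following hold.
\begin{itemize}
\item None of its own blocks is late.
\item The first of the late blocks outstanding at its start, if there is one, is finished or gains at least $\beta\xi\kappa/2$ completions during it.
\end{itemize}
The entries that a server serves in a period, and whether it has a spare ring, depend only on its own clock in that period. An outstanding late block has unserved tasks at more than $\xi\kappa$ servers. By Chernoff's bound, given the past, a period fails to be successful with probability at most
\[
\varepsilon_k=\sum_\omega e^{-\xi^2p_\omega\kappa/2}+e^{-\beta\xi\kappa/8},
\]
which tends to zero.

Consider $N$ consecutive periods such that no late block is outstanding at the start of the first, but some late block is outstanding at the end of each. The first of these periods fails. Each failure creates at most $|\Omega|$ late blocks, and each late block is first in line at the start of at most $\lceil2/(\beta\xi)\rceil$ successful periods. So at least $N/C_0$ of the periods fail, where $C_0=1+|\Omega|\lceil2/(\beta\xi)\rceil$. For $N$ given periods, this has probability at most $\rho_k^N$, where $\rho_k=2\varepsilon_k^{1/C_0}\to0$.

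If a block overruns by more than $z\ge0$, then its own period fails, and it is outstanding at the ends of $\lfloor z/P\rfloor$ consecutive periods beginning with its own. Sum over the last period, up to its own, that started with no late block outstanding. For large $k$, this bounds the probability of such an overrun by $2\rho_k^{\max(1,\lfloor z/P\rfloor)}$. By \eqref{eq:nstar}, the fraction of jobs with $\Delta_2>z$ is at most twice that. This proves \eqref{eq:extra}.

\medskip
\emph{Step 5: the tail.}
All widths are at most $P$. A job that takes longer than $t$ therefore either belongs to a block of width greater than $t-\sigma$, or has $\Delta_1+\Delta_2>(t-\sigma-P)^+$. Since $g(t)=O(t)$, \eqref{eq:extra} shows that for large $k$ the second case has fraction at most $e^{-g(t)}/2$, simultaneously for all $t\ge t_0$.

Now consider the first case, with $t\ge t_0$. If $s_h\le t$, no width exceeds $t-\sigma$. Otherwise let $i$ be the first index with $s_i>t$. Then $h(t-\sigma)\ge i-1$ and $\theta(i-1)\ge g(t)+7$. By \eqref{eq:waste} and \eqref{eq:nstar}, the first case has fraction at most
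\[
\frac\kappa{\lambda k\sigma}\sum_{\omega:\,w(\omega)>t-\sigma}p_\omega\le2e^{5-\theta h(t-\sigma)}\le\frac{e^{-g(t)}}2.
\]
Thus \eqref{eq:target} holds for all large $k$, and $R(\lambda)$ is at most \eqref{eq:overhead}. Letting $\xi\to0$ and then $P\to\infty$ gives \eqref{eq:upper}.

\medskip
\emph{Step 6: choice of parameters.}
For (i), take $\eta=1/2$. Choose $\theta$ small and $L_0$ large, so that $(e^\theta-1)/\theta\le(1+\delta/2)(1-e^{-L_0-2})$, and put $L'=\max(L,L_0)$. As $\min(g,L')\le g$, the other two terms in \eqref{eq:upper} tend to zero as $t_0\to\infty$, uniformly in $\lambda$. This proves (i).

For (ii), monotone convergence gives $I_\lambda\to\infty$. Take $L'=L$ and $\theta=\log(I_\lambda/\log I_\lambda)$. The integral in \eqref{eq:upper} is $I_\lambda+O(1)$, we have $\theta\sim\log I_\lambda$, and the other two terms are $o(I_\lambda/\log I_\lambda)$. Hence
\[
R(\lambda)\le\frac{1+o(1)}{1-\eta}\cdot\frac{I_\lambda}{\log I_\lambda}.
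\]
Conversely, take any $k$ and any blind policy that satisfies \eqref{eq:target}, and let $r$ be the larger of its overhead and $1$. In Theorem \ref{thm:lower} we have $G(t)\ge\min(g(t),L)$ for $t\ge t_0$, so $I\ge I_\lambda-g(t_0)$. Either $r>I_\lambda$, or $\log(41r/\eta)\le(1+o(1))\log I_\lambda$ and \eqref{eq:lower} applies. In both cases
\[
r\ge\frac{1-o(1)}{(1+\eta)^3}\cdot\frac{I_\lambda}{\log I_\lambda},
\]
uniformly in $k$ and in the policy. Since $\eta$ can be arbitrarily small, (ii) follows. \qed

\begin{thebibliography}{99}

\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby and M.~Sudan. Priority encoding transmission. \emph{IEEE Trans. Inform. Theory}, 42(6), 1996.

\bibitem{ARV} E.~Anton, R.~Righter and I.~M. Verloop. Efficient scheduling in redundancy systems with general service times. arXiv:2206.10164, 2022.

\bibitem{BZV} Y.~Bu, S.~Zou and V.~V. Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inform. Theory}, 1(1), 2020.

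\bibitem{DR} B.~Derrida and M.~Retaux. The depinning transition in presence of disorder: a toy model. \emph{J. Stat. Phys.}, 156, 2014.

\bibitem{DS} K.~R. Duffy and S.~Shneer. MDS coding is better than replication for job completion times. arXiv:1907.11052, 2019.

\bibitem{ES} L.~Engebretsen and M.~Sudan. Harmonic broadcasting is bandwidth-optimal assuming constant bit rate. \emph{Networks}, 47(3), 2006.

\bibitem{GTZ} D.~Gamarnik, J.~N. Tsitsiklis and M.~Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. \emph{Stochastic Systems}, 8(1), 2018.

\bibitem{GHHR} K.~Gardner, M.~Harchol-Balter, E.~Hyyti\"a and R.~Righter. Scheduling for efficiency and fairness in systems with redundancy. \emph{Performance Evaluation}, 116, 2017.

\bibitem{Gardner17} K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky and S.~Zbarsky. Redundancy-d: the power of d choices for redundancy. \emph{Operations Research}, 65(4):1078--1094, 2017.

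\bibitem{GHR} K.~Gardner, E.~Hyyti\"a and R.~Righter. A little redundancy goes a long way: convexity in redundancy systems. \emph{Performance Evaluation}, 131, 2019.

\bibitem{HVH} T.~Hellemans and B.~Van~Houdt. Mean waiting time in large-scale and critically loaded power of d load balancing systems. arXiv:2004.00876, 2020.

\bibitem{JBBP} R.~Jinan, A.~Badita, T.~Bodas and P.~Parag. Load balancing policies without feedback using timed replicas. arXiv:2010.13575, 2020.

\bibitem{JT} L.-S. Juhn and L.-M. Tseng. Harmonic broadcasting for video-on-demand service. \emph{IEEE Trans. Broadcasting}, 43(3), 1997.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem{SS} S.~Shneer and A.~L. Stolyar. Large-scale parallel server system with multi-component jobs. arXiv:2006.11256, 2020.

\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

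\bibitem{Z} M.~Zubeldia. Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns. arXiv:1910.09602, 2019.

\end{thebibliography}

\end{document}
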